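\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\col}{col}

\begin{document}

\title{A short proof of the sparse formulation for energy function coefficients of Stokes-type systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The higher-degree Taylor coefficients of an energy function for a Stokes-type differential-algebraic equation (DAE) solve projected $k$-way Lyapunov equations. For a constraint matrix of full column rank and a well-defined discrete Leray projector, Adjerid and Borggaard showed that such an equation, when uniquely solvable, can be replaced by an invertible augmented system in which no projector appears. Their proof computes the rank of the augmented matrix through four lemmas and two rank identities involving pseudo-inverses. We give a short, self-contained proof under the same assumptions. Changing basis in one Kronecker factor at a time shows that the columns of the constraint block are a basis for the orthogonal complement of the admissible coefficients. The two block rows of the augmented system then restate the two conditions of the projected problem. The argument uses no property of the Lyapunov block or of the right-hand side.
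\end{abstract}

\section{Introduction}

Energy functions measure how costly a state of a nonlinear system is to reach or to regulate, and their gradients supply optimal feedback laws. For a system $\dot x=f(x)+Bu$, $y=Cx$ and a weight $\eta>0$, the \emph{future energy} of a state $x^0$ is the least value of
\[
\frac12\int_0^\infty \|y(t)\|^2+\frac1\eta\|u(t)\|^2\,{\rm d}t
\]
over controls that steer $x^0$ to the origin. Local power series for such functions go back to Al'brekht~\cite{albrekht} and Lukes~\cite{lukes}. When the series is written with Kronecker products, its quadratic coefficient solves a Riccati equation and each later coefficient solves a structured linear system~\cite{BZ,KGBB}. Related work treats the Navier--Stokes equations~\cite{BKP} and large models with an invertible mass matrix~\cite{CK}.

Adjerid and Borggaard~\cite{AB} developed this approach for DAEs of \emph{Stokes type},
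\begin{equation}\label{eq:dae}
\begin{split}
E_{11}\dot x_1&=A_{11}x_1+A_{12}x_2+N(x_1\otimes x_1)+B_1u,\\
0&=A_{12}^\top x_1+B_2u,\qquad\qquad y=C_1x_1,
\end{split}
\end{equation}
with $x_1(t)\in\R^{n_1}$, $x_2(t)\in\R^{n_2}$ and $n_1>n_2$. We keep their assumptions throughout:
\begin{equation}\label{eq:assume}
\operatorname{rank}(A_{12})=n_2,\qquad E_{11}\ \text{ and }\ A_{12}^\top E_{11}^{-1}A_{12}\ \text{ are invertible}.
\end{equation}
The last of these is implicit in~\cite{AB}, where it is needed to define the projector that removes the constraint. That projector is usually dense. For linear problems, Heinkenschloss, Sorensen and Sun~\cite{HSS} avoided forming it by solving saddle-point systems, and the same device is used for Riccati equations in~\cite{BHSW}. The main result of Adjerid and Borggaard~\cite[Th.~3]{AB} supplies a saddle-point system for each coefficient of degree $k>2$.

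The proof in~\cite{AB}, the only one we know of, first builds a larger, singular system. It finds the rank of that system by repeated use of two identities of Marsaglia and Styan~\cite{MS}, and then deletes redundant rows and columns. This requires four lemmas: a summation formula, two rank computations, and a product formula for orthogonal projectors. It also requires a comparison of oblique and orthogonal projectors, and stability of the closed loop.

This paper replaces that calculation with one change of basis, performed $k$ times (Lemma~\ref{lem:basis}). The change of basis counts the columns of the constraint block and proves their independence at once, after which the theorem can be read from the two block rows. The tools are classical. The last step is the null-space method for saddle-point systems~\cite[Sec.~6]{BGL}, and the lemma is a matrix form of the distributivity of tensor products over direct sums~\cite[Ch.~II, \S3]{bourbaki}. The theorem and the design of the constraint block are due to~\cite{AB}. Our contribution is the proof, which is given in full in the appendix and invokes no result from these references.

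\section{Background}

We write $\col(X)$ for the column space of $X$ and $X^{\otimes k}$ for the Kronecker product of $k$ copies of $X$, with $X^{\otimes0}=1$. The columns of a Kronecker product are the Kronecker products of one column from each factor. We also use the mixed-product rule
\[
(X\otimes Y)(X'\otimes Y')=XX'\otimes YY',
\]
which shows in particular that a Kronecker product of invertible matrices is invertible. For $X\in\R^{q\times n}$ and $E\in\R^{n\times n}$, the \emph{generalized $k$-way Lyapunov matrix} is
\[
\mathcal L_k^E(X)=\sum_{i=1}^k E^{\otimes(i-1)}\otimes X\otimes E^{\otimes(k-i)},
\]
and $\mathcal L_k(X)$ denotes the case $E=I_n$.

\section{Projection-based index reduction}

This section recalls the projected equations from~\cite{AB}. Set $n_d=n_1-n_2$. The discrete Leray projector has rank $n_d$ and is factored as in~\cite{HSS},
\[
\Pi=I_{n_1}-A_{12}\left(A_{12}^\top E_{11}^{-1}A_{12}\right)^{-1}A_{12}^\top E_{11}^{-1}=\Theta_\ell\Theta_r^\top,
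\qquad \Theta_\ell^\top\Theta_r=I_{n_d},
\]
with $\Theta_\ell,\Theta_r\in\R^{n_1\times n_d}$. Since $\Theta_r$ has a left inverse, $\Theta_r^\top=\Theta_r^\top\Pi$, and $\Pi A_{12}=0$, we have
\begin{equation}\label{eq:theta}
\operatorname{rank}(\Theta_r)=n_d\qquad\text{and}\qquad\Theta_r^\top A_{12}=0.
\end{equation}
These are the only properties of the projection that the proof needs.

When $B_2=0$, substituting $x_1=\Theta_rx_d$ in \eqref{eq:dae} and multiplying the first equation by $\Theta_r^\top$ gives an ODE for $x_d$. Its future energy has the terms $\frac12\hat w_k^\top(E_{11}x_1)^{\otimes k}$, $k\ge2$, where $\hat w_k={\tt vec}(\widehat W_k)$ and $\widehat W_k\in\R^{n_1\times n_1^{k-1}}$. The symmetric matrix $\widehat W_2=\Theta_r\widetilde W_2\Theta_r^\top$ solves
\begin{equation}\label{eq:riccati}
\Theta_r^\top\left(A_{11}^\top\widehat W_2E_{11}+E_{11}^\top\widehat W_2A_{11}+C_1^\top C_1-\eta E_{11}^\top\widehat W_2B_1B_1^\top\widehat W_2E_{11}\right)\Theta_r=0.
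\end{equation}
For $k>2$, the coefficients of lower degree determine
\begin{align*}
A_c&=A_{11}-\eta B_1B_1^\top\widehat W_2E_{11},\\
b&=-\mathcal L_{k-1}^{E_{11}^\top}(N^\top)\hat w_{k-1}
+\frac\eta4\sum_{\substack{i,j>2\\ i+j=k+2}}ij\,{\tt vec}\left((E_{11}^{\otimes(i-1)})^\top\widehat W_i^\top B_1B_1^\top\widehat W_jE_{11}^{\otimes(j-1)}\right).
\end{align*}
The next coefficient is obtained by symmetrizing the solution of the \emph{projected problem}
\begin{equation}\label{eq:projected}
(\Theta_r^{\otimes k})^\top\left(\mathcal L_k^{E_{11}^\top}(A_c^\top)\,\hat w_k-b\right)=0,
\qquad \hat w_k\in\col(\Theta_r^{\otimes k}).
\end{equation}
This is equation (41) of~\cite{AB} together with the relation $\hat w_k=\Theta_r^{\otimes k}\tilde w_k$ that accompanies it there. Both conditions belong to the problem, since the first alone has fewer equations than unknowns. From here on, $\eta$ may be any real number.

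\section{Monolithic Sparse Formulation}

The dense matrix $\Theta_r$ is removed from \eqref{eq:projected} by means of the following block matrix, introduced in~\cite{AB}.

\begin{definition}\label{def:M}
For matrices $A$ and $J$ with $n$ rows and an integer $k\ge1$, let
\[
\mathcal M_k^J(A)=\begin{bmatrix}Z_1&Z_2&\cdots&Z_k\end{bmatrix},
\qquad Z_i=J^{\otimes(i-1)}\otimes A\otimes I_n^{\otimes(k-i)}.
\]
\end{definition}

We can now state the result, which contains \cite[Th.~3]{AB}.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:assume} and let $k>2$. Choose any $n_2$ linearly independent rows of $A_{12}$, and form $\tilde I\in\R^{n_1\times n_d}$ from the columns of $I_{n_1}$ indexed by the other rows. Then $\hat w_k$ solves \eqref{eq:projected} if and only if there is a vector $\Omega$ with
\begin{equation}\label{eq:augmented}
\begin{pmatrix}
\mathcal L_k^{E_{11}^\top}(A_c^\top)&\mathcal M_k^{\tilde I}(A_{12})\\[2pt]
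\big(\mathcal M_k^{\tilde I}(A_{12})\big)^\top&0
\end{pmatrix}
\begin{pmatrix}\hat w_k\\ \Omega\end{pmatrix}
=\begin{pmatrix}b\\0\end{pmatrix},
\end{equation}
and $\Omega$ is then determined by $\hat w_k$. In particular, if \eqref{eq:projected} has a unique solution $\hat w_k$, then the matrix in \eqref{eq:augmented}, which has order $2n_1^k-n_d^k$, is invertible, and $\hat w_k$ is the first block of the only solution of \eqref{eq:augmented}.

The same statements hold for every $k\ge1$ when $\mathcal L_k^{E_{11}^\top}(A_c^\top)$ and $b$ are replaced, in both systems, by any real $n_1^k\times n_1^k$ matrix and any vector in $\R^{n_1^k}$.
\end{theorem}

The appendix contains the proof. None of the following remarks is used in it.

\begin{remark}
It is noted in \cite[Rem.~1]{AB} that the case $B_2\neq0$ leads to the same system with another right-hand side. The last sentence of Theorem~\ref{thm:main} covers that system. Moreover, since \eqref{eq:projected} and \eqref{eq:augmented} produce the same $\hat w_k$, they still agree after symmetrization.
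\end{remark}

\begin{remark}\label{rem:stable}
The uniqueness hypothesis holds whenever the Riccati solution is stabilizing; cf.~\cite{KGBB,AB}. For completeness we recall the standard argument.

First, $E_d=\Theta_r^\top E_{11}\Theta_r$ is invertible. If $E_dz=0$, then \eqref{eq:theta} gives $E_{11}\Theta_rz=A_{12}p$ for some $p$. Multiplying by $A_{12}^\top E_{11}^{-1}$ and using \eqref{eq:assume} gives $p=0$, so $z=0$.

Now let $H=E_d^{-1}\Theta_r^\top A_c\Theta_r$ be the reduced closed-loop matrix. Writing $\hat w_k=\Theta_r^{\otimes k}\tilde w_k$ turns \eqref{eq:projected} into a square system for $\tilde w_k$ with matrix
\[
(\Theta_r^{\otimes k})^\top\mathcal L_k^{E_{11}^\top}(A_c^\top)\,\Theta_r^{\otimes k}=\mathcal L_k(H^\top)\,(E_d^\top)^{\otimes k}.
\]
If $U^{-1}H^\top U$ is triangular over $\mathbb C$, then $U^{\otimes k}$ triangularizes $\mathcal L_k(H^\top)$. The diagonal entries are the sums of $k$ eigenvalues of $H$, with repetition allowed. Hence \eqref{eq:projected}, and with it \eqref{eq:augmented}, is uniquely solvable exactly when none of these sums is zero. This is the case if all eigenvalues of $H$ have negative real part.
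\end{remark}

\section{Scalar Example}

We illustrate the theorem with the example of \cite[Sec.~5.1]{AB}, which can be solved by hand for $k=3$. Let $e_1,e_2$ be the unit vectors of $\R^2$. The data are $\eta=10$, $B_1=e_1$, $B_2=0$, $C_1=e_2^\top$, and
\[
E_{11}=\begin{pmatrix}1&1\\0&1\end{pmatrix},\quad
A_{11}=\begin{pmatrix}1&0\\0&-2\end{pmatrix},\quad
A_{12}=\begin{pmatrix}1\\1\end{pmatrix},\quad
N=\begin{pmatrix}\frac12&-1&-1&\frac12\\0&0&0&0\end{pmatrix}.
\]
Take $\Theta_r=(-1,1)^\top$ and $\Theta_\ell=\tilde I=e_2$. With $s=\sqrt{11}$, the stabilizing solution of \eqref{eq:riccati} is $\widetilde W_2=\omega=(s-1)/10$. We find
\[
M=\mathcal M_3^{\tilde I}(A_{12})=\left(\begin{array}{cccc|cc|c}
1&0&0&0&0&0&0\\
0&1&0&0&0&0&0\\
0&0&1&0&0&0&0\\
0&0&0&1&0&0&0\\
1&0&0&0&1&0&0\\
0&1&0&0&0&1&0\\
0&0&1&0&1&0&1\\
0&0&0&1&0&1&1
\end{array}\right),\qquad
T=\Theta_r^{\otimes3}=\left(\begin{array}{r}-1\\1\\1\\-1\\1\\-1\\-1\\1\end{array}\right).
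\]
The seven columns of $M$ are independent and orthogonal to $T$, so the second block row of \eqref{eq:augmented} forces $\hat w_3=cT$ for a scalar $c$. With $L=\mathcal L_3^{E_{11}^\top}(A_c^\top)$, the first block row is $cLT+M\Omega=b$, where
\[
LT=(3s-6,-2,-2,0,-2,0,0,0)^\top,\qquad
b=\omega\left(-1,1,2,-\tfrac12,1,0,-\tfrac12,0\right)^\top.
\]
Multiplying by $T^\top$ gives $-3sc=6\omega$, so $c=-2\omega/s$. Forward substitution then yields
\[
\Omega=\omega\left(5-\tfrac{12}s,\ 1-\tfrac4s,\ 2-\tfrac4s,\ -\tfrac12,\ \tfrac8s-4,\ \tfrac4s-1,\ \tfrac32-\tfrac4s\right)^\top.
\]
At $x_1=t\Theta_r$ the cubic approximation of the energy is $\frac12(\omega t^2+ct^3)$. At the two states of unit length, $t=-1/\sqrt2$ and $t=1/\sqrt2$, its values are $0.082611$ and $0.033220$ to six decimals. These agree with the second rows of \cite[Tables~1 and~2]{AB}.

\section{Conclusions and Future Work}

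Under assumptions \eqref{eq:assume}, the sparse formulation of~\cite{AB} rests on one fact: the columns of $\mathcal M_k^{\tilde I}(A_{12})$ are a basis for the orthogonal complement of $\col(\Theta_r^{\otimes k})$. The Lyapunov structure and closed-loop stability matter only in deciding whether the projected problem is uniquely solvable.

The proof uses $\tilde I$ only through the invertibility of $[A_{12}\ \ \tilde I]$, so any completion of $A_{12}$ to an invertible matrix would serve. We have not studied how this choice affects the conditioning of \eqref{eq:augmented}, which would be relevant for iterative solvers.

\section{Appendix: proof of Theorem~\ref{thm:main}}

One lemma is needed.

\begin{lemma}\label{lem:basis}
Let $A\in\R^{n\times(n-d)}$ and $J\in\R^{n\times d}$ be such that $[A\ \ J]$ is invertible. Then $[\mathcal M_k^J(A)\ \ J^{\otimes k}]$ is square and invertible for every $k\ge1$.
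\end{lemma}

\begin{proof}
Write $X\sim Y$ if $Y=XQ$ for a square invertible matrix $Q$. Let $Z_i$ be as in Definition~\ref{def:M}, and set $F_i=J^{\otimes i}\otimes I_n^{\otimes(k-i)}$ for $0\le i\le k$. For $i\ge1$, the mixed-product rule gives
\[
F_{i-1}\left(I_d^{\otimes(i-1)}\otimes[A\ \ J]\otimes I_n^{\otimes(k-i)}\right)
=J^{\otimes(i-1)}\otimes[A\ \ J]\otimes I_n^{\otimes(k-i)}.
\]
The matrix in parentheses is invertible. On the right, the columns whose $i$th factor comes from $A$ make up $Z_i$, and the remaining columns make up $F_i$. Thus $F_{i-1}\sim[Z_i\ \ F_i]$. Applying this to the last block for $i=1,\dots,k$ gives
\[
I_{n^k}=F_0\sim[Z_1\ \ F_1]\sim[Z_1\ \ Z_2\ \ F_2]\sim\cdots\sim[Z_1\ \cdots\ Z_k\ \ F_k]=[\mathcal M_k^J(A)\ \ J^{\otimes k}].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $M=\mathcal M_k^{\tilde I}(A_{12})$ and $T=\Theta_r^{\otimes k}$. Let $L$ be the upper left block in \eqref{eq:augmented}; both $L$ and $b$ may be arbitrary.

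With the chosen rows listed first, $[A_{12}\ \ \tilde I]$ takes the form $\left(\begin{smallmatrix}P&0\\ \ast&I\end{smallmatrix}\right)$, where $P$ consists of those rows and is invertible. So Lemma~\ref{lem:basis} applies, and $M$ has exactly $n_1^k-n_d^k$ columns, which are linearly independent. By \eqref{eq:theta}, $T$ has rank $n_d^k$, and $T^\top M=0$ because each block $T^\top Z_i$ has the Kronecker factor $\Theta_r^\top A_{12}=0$. The ranks of $M$ and $T$ add up to $n_1^k$, so their column spaces are orthogonal complements:
\[
\ker(M^\top)=\col(T),\qquad \col(M)=\ker(T^\top).
\]
For the two block rows of \eqref{eq:augmented}, these equalities say that
\begin{align*}
M^\top\hat w_k=0\quad&\Longleftrightarrow\quad\hat w_k\in\col(T),\\
L\hat w_k+M\Omega=b\ \text{ for some }\Omega\quad&\Longleftrightarrow\quad T^\top(L\hat w_k-b)=0.
\end{align*}
The conditions on the right are those of \eqref{eq:projected}, and $\Omega$ is determined by $\hat w_k$ because the columns of $M$ are independent. Consequently, if \eqref{eq:projected} has exactly one solution, then so does \eqref{eq:augmented}. The matrix of \eqref{eq:augmented} is square, of order $2n_1^k-n_d^k$, and is therefore invertible.
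\end{proof}

\end{document}
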